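\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Riemannian Stochastic Gradient Descents Without Independence: Overlapping Batches And $k$-wise Independent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu proved that Riemannian stochastic gradient descents converge when their batches are independent and unbiased. We extend this theorem to batches that overlap arbitrarily and are formed from Lipschitz random gradients that are only $k$-wise independent, with $k$ even. On a manifold of dimension $d\neq k$, it suffices that the noise variances over unit time windows be summable to the power $\min\{1,k/d\}$. For $k<d$ we prove that this power is optimal. In particular, in every odd dimension $d\geq 3$, the Robbins--Monro conditions guarantee convergence for $(d+1)$-wise independent samples and do not guarantee it for $d$-wise independent samples.
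\end{abstract}

\maketitle

\section{Background}

\subsection{The theorems of Bonnabel and Wu}
A retraction on a manifold $\M$ is a $C^2$ map $R:T\M\to\M$ whose restriction $R_x$ to each tangent space sends $0$ to $x$ and has the identity as its differential at $0$. We work with the class of cost functions used in \cite{Wu}.

\begin{assumption}\label{as-cost}
$\M$ is a smooth connected Riemannian manifold of dimension $d\geq1$ with a retraction $R$, the set $K\subset\M$ is compact, and $F:\M\to\R$ is $C^1$. There are $A,C_0>0$ such that
\begin{equation}\label{eq-R-Lip}
\|\nabla(F\circ R_x)(v)-\nabla F(x)\|_x\leq C_0\|v\|_x \quad\text{for } x\in K,\ v\in T_x\M,\ \|v\|_x\leq A.
\end{equation}
\end{assumption}

Bonnabel \cite{Bonnabel} proved almost sure convergence for $C^3$ costs and independent identically distributed inputs. Wu showed that the inputs may come from different probability spaces, which accommodates varying batch sizes.

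\begin{theorem}\cite[Theorem 2.4]{Wu}\label{thm-Wu}
Under Assumption \ref{as-cost}, let $\omega_0,\omega_1,\dots$ be independent. Let $H_t(x,\omega)\in T_x\M$ be measurable, with $\E H_t(x,\omega_t)=\nabla F(x)$, and with $\|H_t(x,\omega)\|_x\leq A$ for $x\in K$. Let $\g_t\in(0,1]$ satisfy the Robbins--Monro conditions
\begin{equation}\label{eq-RM}
\sum_t\g_t=\infty,\qquad \sum_t\g_t^2<\infty.
\end{equation}
If the iterates $x_{t+1}=R_{x_t}(-\g_tH_t(x_t,\omega_t))$ from a fixed $x_0$ remain in $K$, then $F(x_t)$ has a limit almost surely, and $\|\nabla F(x_t)\|_{x_t}$ tends to $0$ almost surely and in mean square.
\end{theorem}

\subsection{Dependent batches in stochastic gradient descents}
The proof of Theorem \ref{thm-Wu} needs each update to be unbiased given the entire past. This fails once a sample appears in two batches. It also fails for $k$-wise independent samples, that is, samples of which any $k$ are independent, because $x_t$ depends on all earlier samples at once.

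Several neighboring results are known. For Euclidean martingale noise of variance $\sigma_t^2$, square summability can be relaxed to $\sum\g_t^2\sigma_t^2<\infty$ \cite{DK}. Riemannian rates for increasing batch sizes are given in \cite{OI}. Dependent data are often treated through mixing conditions; see \cite{DAJJ} for convex costs and \cite{Dep} for recent nonconvex results. The reuse of batches is analyzed for convex costs in \cite{AAKTZ}.

The closest works that we know of are \cite{LP} and \cite{KRV}. Laruelle and Pag\`es \cite{LP} ask only for an averaging property of the inputs and allow an added martingale term, but they require a pathwise Lyapunov function common to all samples. Karandikar, Rao and Vidyasagar \cite{KRV} allow a pairwise independent sequence of noise vectors. Our noise is a random vector field evaluated at the iterate, and this is what brings in the dimension. Finally, the ODE method \cite{Benaim,KC} tolerates very general noise. Its usual route to stationarity assumes that the critical values of $F$ have empty interior, which Assumption \ref{as-cost} does not imply when $d\geq3$ \cite{Whitney}.

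\subsection{Contributions}
\begin{enumerate}
\item Theorem \ref{thm-main} contains Theorem \ref{thm-Wu} and allows overlapping batches of $k$-wise independent samples. It assumes no mixing, no convexity and nothing about the critical set. Corollaries \ref{cor-batches}--\ref{cor-finite} apply it to three batch forming schemes.
\item Theorem \ref{thm-sharp} shows that the exponent $k/d$ in Theorem \ref{thm-main} is optimal for every even $k<d$. Together the two theorems determine the order of independence needed under \eqref{eq-RM}, exactly for odd $d\geq3$ and up to $2$ for even $d\geq4$.
\item We require the dependent part of the noise to be uniformly Lipschitz in $x$. Proposition \ref{prop-Lip} shows that, if this requirement is dropped, no finite order of independence is enough.
\end{enumerate}
We do not treat the adaptive learning rates of \cite[Theorem 2.5]{Wu}.

\section{Convergence Theorems}\label{sec-results}

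All results of this section are proved in Section \ref{sec-proofs}.

\subsection{Samples, batches and windows}
Using Nash's theorem, fix an isometric embedding of $\M$ in a Euclidean space with norm $|\cdot|$. A vector field $X$ is $L$-Lipschitz on $K$ if $|X(x)-X(y)|\leq L|x-y|$ for $x,y\in K$. Every $C^1$ field has this property for some $L$. So does $\nabla F$, by Lemma \ref{lem-Taylor}.

\begin{assumption}\label{as-samples}
\begin{enumerate}
\item $k\geq2$ is even, and $\zeta_0,\zeta_1,\dots$ are $k$-wise independent random variables, each with values in its own measurable space.
\item $H_i(x,\zeta)\in T_x\M$ is measurable, and $\E H_i(x,\zeta_i)=\nabla F(x)$ for $x\in K$.
\item There is an $L$ such that every field $H_i(\bullet,\zeta)$ is $L$-Lipschitz and bounded by $A$ on $K$.
\end{enumerate}
\end{assumption}

A batch is described by the weights that it gives to the samples. On top of these we allow martingale noise, of which no regularity in $x$ is required.

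\begin{assumption}\label{as-batches}
\begin{enumerate}
\item The learning rates $\g_t\in(0,1]$ are deterministic, and $\sum_t\g_t=\infty$.
\item For each $t$, $(w_{t,i})_{i\geq0}$ is a deterministic probability vector with finite support.
\item $\{\fil_t\}$ is a filtration such that $x_0$ and all the $\zeta_i$ are $\fil_0$-measurable.
\item $x_{t+1}=R_{x_t}(-\g_tg_t)$, where $g_t\in T_{x_t}\M$ is $\fil_{t+1}$-measurable, $|g_t|\leq A$, and
\[
\E(g_t\mid\fil_t)=\sum_iw_{t,i}H_i(x_t,\zeta_i),\qquad \E\,|g_t-\E(g_t\mid\fil_t)|^2\leq\sigma_t^2 .
\]
\item All $x_t$ lie in $K$.
\end{enumerate}
\end{assumption}

Put $\tau_t=\sum_{s<t}\g_s$. The $n$-th \emph{window} and its \emph{variance} are
\[
I_n=\{t \mid n\leq\tau_t<n+1\},\qquad V_n=\sum_i\Big(\sum_{t\in I_n}\g_tw_{t,i}\Big)^2 .
\]
Each window is finite and nonempty, $\sum_{t\in I_n}\g_t\leq2$, and $0<V_n\leq4$.

\subsection{The convergence theorem}
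Define
\[
\psi(V)=\begin{cases}V&\text{if }k>d,\\ V\log^2(e+1/V)&\text{if }k=d,\\ V^{k/d}&\text{if }k<d.\end{cases}
\]

\begin{theorem}\label{thm-main}
Under Assumptions \ref{as-cost}, \ref{as-samples} and \ref{as-batches}, there is a $\g_*>0$, depending only on the embedded manifold and on $R,F,K,A,L$, with the following property. If
\begin{equation}\label{eq-main}
\limsup_{t\to\infty}\g_t<\g_*,\qquad \sum_t\g_t^2\sigma_t^2<\infty,\qquad \sum_n\psi(V_n)<\infty,
\end{equation}
then $F(x_t)$ has a limit almost surely, and $|\nabla F(x_t)|$ tends to $0$ almost surely and in mean square.

If all the fields $H_i(\bullet,\zeta)$ lie in one finite dimensional vector space, then the same is true with $k=2$ and $\psi(V)=V$, in every dimension.
\end{theorem}

To recover Theorem \ref{thm-Wu}, take constant $\zeta_i$, sample fields equal to $\nabla F$, any even $k>d$, and $w_{t,t}=1$. Let $g_t$ be the random gradient of Theorem \ref{thm-Wu}, let $\fil_t$ be generated by $\omega_0,\dots,\omega_{t-1}$, and put $\sigma_t=A$. Then $\sum_nV_n=\sum_t\g_t^2$, so \eqref{eq-RM} implies \eqref{eq-main}.

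\subsection{Batch forming schemes}
In the next three corollaries, Assumption \ref{as-cost} is in force, $x_{t+1}=R_{x_t}(-\g_tg_t)$ remains in $K$, and the deterministic rates $\g_t\in(0,1]$ satisfy $\sum\g_t=\infty$ and $\limsup\g_t<\g_*$. We say that the descent \emph{converges} if the conclusion of Theorem \ref{thm-main} holds.

In \cite[Corollary 2.7]{Wu} the batches are disjoint segments of an independent sequence. We can use arbitrary finite sets.

\begin{corollary}\label{cor-batches}
Under Assumption \ref{as-samples}, let $B_t$ be a deterministic set of $b_t\geq1$ indices, and let $g_t=b_t^{-1}\sum_{i\in B_t}H_i(x_t,\zeta_i)$. The descent converges if $\sum_n\psi(V_n)<\infty$, where
\[
V_n=\sum_{s,t\in I_n}\g_s\g_t\frac{\#(B_s\cap B_t)}{b_sb_t}.
\]
This holds in each of the following cases, in which $r$ is a constant.
\begin{enumerate}[1.]
\item $k>d$ and $\sum_t\g_t/b_t<\infty$.
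\item $k>d$, no index lies in more than $r$ batches, and $\sum_t\g_t^2/b_t<\infty$.
\item No index lies in more than $r$ batches, $\g_t=(t+1)^{-a}$ and $b_t\geq(t+1)^\beta$, where $0<a<1$, $\beta\geq0$ and $(a+\beta)\min\{1,k/d\}>1-a$.
\end{enumerate}
\end{corollary}

Batches may also be drawn at random from a growing pool of old samples.

\begin{corollary}\label{cor-replay}
Let Assumption \ref{as-samples} hold with $k>d$, and let $b_t,N_t$ be deterministic positive integers. At time $t$, draw $b_t$ indices uniformly from $\{0,\dots,N_t-1\}$, independently of each other, of the samples and of the past. Let $g_t$ be the average of the corresponding $H_i(x_t,\zeta_i)$. The descent converges if $\sum_t(\g_t^2/b_t+\g_t/N_t)<\infty$.
\end{corollary}

For a finite data set, the independence of the batches in \cite[Corollary 2.9]{Wu} can be weakened to pairwise independence.

\begin{corollary}\label{cor-finite}
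Let $\nabla F$ be the average of fields $H(\bullet,1),\dots,H(\bullet,N)$ that are $L$-Lipschitz and bounded by $A$ on $K$. Let $Y_t$ be a uniformly random $b_t$-element subset of $\{1,\dots,N\}$, and let $g_t=b_t^{-1}\sum_{l\in Y_t}H(x_t,l)$. If the $Y_t$ are pairwise independent and \eqref{eq-RM} holds, then the descent converges.
\end{corollary}

\subsection{Sharpness}
Our examples are Euclidean and have batch size one. Their random gradients are gradients of sample losses.

\begin{definition}\label{def-example}
A \emph{divergent example of order $r$} in $\R^d$ with rates $\{\g_t\}$ consists of a point $x_0$, functions $F,f_0,f_1,\dots$ on $\R^d$ whose gradients are uniformly bounded and uniformly Lipschitz, and $r$-wise independent uniform signs $\omega_t\in\{\pm1\}$, such that the iterates
\begin{equation}\label{eq-example}
x_{t+1}=x_t-\g_t\nabla(F-\omega_tf_t)(x_t)
\end{equation}
have the following properties with probability one. They remain in a fixed compact set, $F(x_t)$ takes each of the values $0$ and $1$ infinitely often, and $|\nabla F(x_t)|$ exceeds a fixed positive constant along a deterministic infinite sequence of times.
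\end{definition}

When $\g_t\leq 1$ and $\sum\g_t=\infty$, such an example satisfies Assumptions \ref{as-cost}, \ref{as-samples} and \ref{as-batches} for every even $k\leq r$, with $\sigma_t=0$ and $V_n=\sum_{t\in I_n}\g_t^2$. It violates all three conclusions of Theorem \ref{thm-main}.

\begin{theorem}\label{thm-sharp}
Let $k\geq2$ be even.
\begin{enumerate}[1.]
\item If $d>k$ and $p>k/d$, there is a divergent example of order $k+1$ in $\R^d$ whose rates $\g_t\in(0,1]$ satisfy both \eqref{eq-RM} and $\sum_nV_n^p<\infty$.
\item If $0<a<1$ and $d>3+\frac{k}{1-a}$, there is a divergent example of order $k+1$ in $\R^d$ with $\g_t=(t+1)^{-a}$.
\end{enumerate}
\end{theorem}

Thus the least order of independence at which \eqref{eq-RM} guarantees convergence is $d+1$ for odd $d\geq3$, and lies between $d$ and $d+2$ for even $d\geq4$. We do not know whether the logarithm in $\psi$ is needed when $k=d\geq4$. The rates in part 1 are not monotone. For $\g_t=(t+1)^{-a}$ with $\frac12<a<1$, we obtain convergence for $d<\frac{k}{1-a}-k$ and divergent examples for $d>\frac{k}{1-a}+3$. We leave the dimensions in between open.

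\begin{proposition}\label{prop-Lip}
Let $F(x)=x^2/2$ on $\R$, $x_0=0$ and $\g_t=1/(t+1)$. For every $k$ there are $k$-wise independent uniform signs $\omega_t$ and smooth functions $X_t:\R\to[-1,1]$ such that the iterates $x_{t+1}=x_t-\g_t(x_t-\omega_tX_t(x_t))$ remain in $[-1,1]$ and tend to $1$.
\end{proposition}

\section{Proofs}\label{sec-proofs}

The letter $C$ denotes constants that may change from line to line. We write $\asymp$ for equality up to positive constant factors.

\subsection{The proof of Theorem \ref{thm-main}}
We compare the values of $F$ at the two ends of a short stretch of time. This device comes from stochastic approximation \cite{KC,Tadic}, and \cite{QMM} proves a descent inequality similar to \eqref{eq-descent} below. Here the noise is not a martingale, so we freeze its argument and estimate it uniformly over $K$.

Write $\|X\|_K=\sup_{x\in K}|X(x)|$ and
\[
\xi_i=H_i(\bullet,\zeta_i)-\nabla F,\qquad E_t=\sum_iw_{t,i}\xi_i,\qquad \nu_t=g_t-\E(g_t\mid\fil_t).
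\]
Then $g_t=\nabla F(x_t)+E_t(x_t)+\nu_t$. Also $\|\nabla F\|_K\leq A$, and $\|\xi_i\|_K$, $\|E_t\|_K$ and $|\nu_t|$ are at most $2A$.

\begin{lemma}\label{lem-Taylor}
For $x,y\in K$ and $v\in T_x\M$ with $|v|\leq A$,
\begin{gather}
|R_x(v)-x-v|\leq C|v|^2,\label{eq-T1}\\
|\nabla F(y)-\nabla F(x)|\leq C|y-x|,\label{eq-T2}\\
|F(y)-F(x)-\langle\nabla F(x),y-x\rangle|\leq C|y-x|^2.\label{eq-T3}
\end{gather}
In particular, the fields $\xi_i$ and $E_t$ are $C$-Lipschitz on $K$.
\end{lemma}

\begin{proof}
The pairs $(x,v)$ form a compact set and $R$ is $C^2$. This gives \eqref{eq-T1} and $\|dR_x|_v-\mathrm{id}\|\leq C|v|$. By boundedness, it suffices to prove the other two inequalities for $y$ close to $x$. The inverse function theorem for $(x,v)\mapsto(x,R_x(v))$, compactness and \eqref{eq-T1} then give $y=R_x(v)$ with $|v|\leq2|y-x|\leq A$.

Integrating \eqref{eq-R-Lip} along $[0,v]$ gives $F(y)-F(x)=\langle\nabla F(x),v\rangle+O(|v|^2)$, and \eqref{eq-T3} follows from \eqref{eq-T1}. Let $\Pi_x$ be the orthogonal projection onto $T_x\M$. By the chain rule and $\|\Pi_x-\Pi_y\|\leq C|v|$,
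\[
\nabla(F\circ R_x)(v)=\Pi_x\nabla F(y)+O(|v|)=\nabla F(y)+O(|v|).
\]
Now \eqref{eq-R-Lip} gives \eqref{eq-T2}.
\end{proof}

The next lemma uses Kolmogorov's chaining argument. It is the only place where $k$-wise independence enters.

\begin{lemma}\label{lem-chain}
In both cases of Theorem \ref{thm-main}, every subset $I\subset I_n$ satisfies
\[
\E\Big\|\sum_{t\in I}\g_tE_t\Big\|_K^2+\sum_{t\in I}\g_t^2\,\E\|E_t\|_K^2\leq C\psi(V_n).
\]
\end{lemma}

\begin{proof}
Let $c=(c_i)$ be finitely supported, with $\ell^1$ and $\ell^2$ norms $|c|_1$ and $|c|_2$, and put $S=\sum c_i\xi_i$. The $k$-th moment of a sum of bounded $k$-wise independent real variables equals that of a sum of independent copies. Since $k$ is even, Hoeffding's inequality in each coordinate gives
\[
\|S(x)\|_{L^k}\leq C|c|_2,\qquad \|S(x)-S(y)\|_{L^k}\leq C|c|_2|x-y|\qquad(x,y\in K).
\]
For $j\geq0$, choose a $2^{-j}$-net $K_j\subset K$ with at most $C2^{jd}$ points and a nearest point map $\pi_j:K\to K_j$. For each $J\geq0$,
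\[
\|S\|_K\leq\max_{K_0}|S|+\sum_{j=1}^J\max_{x\in K_j}|S(x)-S(\pi_{j-1}x)|+C2^{-J}|c|_1 .
\]
The $L^k$ norm of a maximum of $N$ variables is at most $N^{1/k}$ times their largest $L^k$ norm. Hence
\begin{equation}\label{eq-chain}
\E\|S\|_K^2\leq C\big(a_J^2|c|_2^2+4^{-J}|c|_1^2\big),\qquad a_J=\sum_{j=0}^J2^{j(d/k-1)}.
\end{equation}

Apply this to $c=\sum_{t\in I}\g_tw_t$ and to each $c=\g_tw_t$, where $w_t=(w_{t,i})_i$. The weights are nonnegative, so $\sum_{t\in I}|\g_tw_t|_2^2\leq|\sum_{t\in I}\g_tw_t|_2^2\leq V_n$. The quantity in the lemma is therefore at most $C(a_J^2V_n+4^{-J})$. Take the least $J\geq0$ with $4^{-J}\leq V_n^{\min\{1,k/d\}}$. Then $a_J\leq C$ if $k>d$, $a_J\leq C\log(e+1/V_n)$ if $k=d$, and $a_J^2\leq CV_n^{k/d-1}$ if $k<d$. This proves the lemma in the first case.

In the finite dimensional case, $\|\cdot\|_K$ is equivalent on the span of the fields $H_i(\bullet,\zeta)-\nabla F$ to a maximum over finitely many points. So pairwise independence gives $\E\|S\|_K^2\leq C|c|_2^2$, which we use in place of \eqref{eq-chain}.
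\end{proof}

Let $0<\eta\leq\frac12$, and suppose that $\g_t\leq\eta$ for $t\geq t_0$. Let $t_{j+1}$ be the first $t$ with $\tau_t\geq\tau_{t_j}+\eta$, and let $J_j=\{t_j,\dots,t_{j+1}-1\}$. The rates in $J_j$ add up to a number in $[\eta,2\eta]$. For $t_j\leq t\leq t_{j+1}$, put
\[
e_j(t)=\Big\|\sum_{s=t_j}^{t-1}\g_sE_s\Big\|_K+\Big|\sum_{s=t_j}^{t-1}\g_s\nu_s\Big|+q_j,\qquad q_j=\sum_{s\in J_j}\g_s^2\big(\|E_s\|_K^2+|\nu_s|^2\big),
\]
and define
\[
D_j=e_j(t_{j+1})+\sum_{t\in J_j}\g_te_j(t).
\]
Since $D_j$ averages the partial sums, we will need no maximal inequality.

\begin{lemma}\label{lem-descent}
There is an $\eta$, depending only on the embedded manifold and on $R,F,K,A,L$, such that, with $\alpha_j=|\nabla F(x_{t_j})|$,
\begin{gather}
F(x_{t_{j+1}})\leq F(x_{t_j})-\tfrac{\eta}{2}\alpha_j^2+CD_j^2,\label{eq-descent}\\
\max_{t\in J_j}|x_t-x_{t_j}|\leq C\big(\alpha_j+D_j+\sqrt{D_j}\big).\label{eq-osc}
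\end{gather}
\end{lemma}

\begin{proof}
Fix $j$ and drop it from $\alpha_j,e_j,q_j,D_j$. Put $y=x_{t_j}$ and $Z=\sum_{s\in J_j}\g_s|x_s-y|$. Until $\eta$ is fixed, no constant depends on it. By \eqref{eq-T1}, $x_{s+1}=x_s-\g_sg_s+r_s$ with $|r_s|\leq C\g_s^2|g_s|^2$. Since $\g_s^2|\nabla F(x_s)|^2\leq\eta A\g_s(\alpha+C|x_s-y|)$, we have $\sum_{s\in J_j}|r_s|\leq C(Z+\eta^2\alpha+q)$.

Add up the increments, replacing $x_s$ by $y$ in the Lipschitz fields $\nabla F$ and $E_s$. This gives
\begin{equation}\label{eq-frozen}
|x_t-y+(\tau_t-\tau_{t_j})\nabla F(y)|\leq C_1\big(Z+\eta^2\alpha+e(t)\big)\qquad(t_j\leq t\leq t_{j+1}).
\end{equation}
Multiplying by $\g_t$ and summing over $J_j$, we find $Z\leq4\eta^2\alpha+2\eta C_1(Z+\eta^2\alpha)+C_1D$. If $\eta C_1\leq\frac14$, then
\begin{equation}\label{eq-Z}
Z\leq9\eta^2\alpha+2C_1D.
\end{equation}
Thus $x_{t_{j+1}}-y=-(\tau_{t_{j+1}}-\tau_{t_j})\nabla F(y)+O(\eta^2\alpha+D)$. By \eqref{eq-T3},
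\[
F(x_{t_{j+1}})-F(y)\leq-\eta\alpha^2+C_2(\eta^2\alpha^2+\alpha D+D^2).
\]
Fix $\eta$ with $\eta C_1\leq\frac14$ and $\eta C_2\leq\frac14$. Then \eqref{eq-descent} follows from $C_2\alpha D\leq\eta\alpha^2/4+C_2^2D^2/\eta$.

For \eqref{eq-osc}, note that $|e(s+1)-e(s)|\leq4A\g_s$. Suppose that $\theta=e(t)>2D$. Every $s\in[t,t_{j+1}]$ with $\tau_s-\tau_t\leq\theta/(8A)$ has $e(s)\geq\theta/2>e(t_{j+1})$. So these $s$ lie in $J_j$, and their rates add up to more than $\theta/(8A)$. Hence $D\geq\theta^2/(16A)$. In all cases $e(t)\leq2D+4\sqrt{AD}$, and \eqref{eq-osc} follows from \eqref{eq-frozen} and \eqref{eq-Z}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $\g_*$ be the number $\eta$ of Lemma \ref{lem-descent}. The sets $J_j$ are deterministic. Each meets at most two windows, and each window meets at most $2+1/\eta$ of them. The $\nu_s$ are orthogonal in $L^2$, and $q_j^2\leq Cq_j$. So Lemma \ref{lem-chain} gives
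\[
\E\,e_j(t)^2\leq C\sum_{n:\,I_n\cap J_j\neq\emptyset}\psi(V_n)+C\sum_{s\in J_j}\g_s^2\sigma_s^2\qquad(t_j\leq t\leq t_{j+1}).
\]
By Minkowski's inequality, $\E D_j^2$ obeys a bound of the same form. Hence \eqref{eq-main} implies that $\sum_jD_j^2<\infty$ almost surely.

On this event, \eqref{eq-descent} shows that the bounded sequence $F(x_{t_j})+C\sum_{i\geq j}D_i^2$ drops by at least $\eta\alpha_j^2/2$ at step $j$. Thus $F(x_{t_j})$ converges and $\alpha_j\to0$. By \eqref{eq-osc} and Lemma \ref{lem-Taylor}, $F(x_t)$ converges and $\nabla F(x_t)\to0$ along the full sequence. Since $|\nabla F(x_t)|\leq A$, dominated convergence gives convergence in mean square.
\end{proof}

\subsection{The proofs of Corollaries \ref{cor-batches}, \ref{cor-replay} and \ref{cor-finite}}

\begin{proof}[Proof of Corollary \ref{cor-batches}]
Take $\sigma_t=0$, and let $w_t$ be uniform on $B_t$. Expanding the square gives the formula for $V_n$. By the Cauchy--Schwarz inequality, $V_n\leq2\sum_{t\in I_n}\g_t/b_t$ always, and $V_n\leq r\sum_{t\in I_n}\g_t^2/b_t$ if no index lies in more than $r$ batches. This settles cases 1 and 2. In case 3, every $t\in I_n$ has $n\leq\tau_t\leq t^{1-a}/(1-a)$. So $V_n\leq Cn^{-(a+\beta)/(1-a)}$ for $n\geq1$, and $\sum\psi(V_n)<\infty$.
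\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-replay}]
Let $\fil_t$ be generated by $x_0$, the samples and the indices drawn before time $t$. Then $w_t$ is uniform on $\{0,\dots,N_t-1\}$, and we can take $\sigma_t^2=A^2/b_t$. As above, $V_n\leq2\sum_{t\in I_n}\g_t/N_t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-finite}]
Take $\zeta_t=Y_t$, $H_t(x,Y)=b_t^{-1}\sum_{l\in Y}H(x,l)$, $w_{t,t}=1$ and $\sigma_t=0$. These fields span a space of dimension at most $N$, and $\sum V_n=\sum\g_t^2$. The last statement of Theorem \ref{thm-main} applies.
\end{proof}

\subsection{The proof of Theorem \ref{thm-sharp}}
The idea is as follows. A string of $m$ signs that are $(k+1)$-wise independent can be generated from a seed with about $m^{k/2}$ values. A point of the unit cube can hold this seed at resolution $h\approx m^{-k/(2d)}$. A Lipschitz field of size $h$ can then anticipate every sign, so that $m$ steps of rate $1/m$ push the iterate a distance $h$ up a slope $h$. The cost function rises by $h^2\approx m^{-k/d}$, while the window variance is $1/m$. We must repeat this many times without losing independence.

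Throughout, $x^{(r)}$ is the $r$-th coordinate of $x$, and $\mathbf e_r$ is the $r$-th basis vector. Signs are $r$-wise independent and uniform exactly when every product of between $1$ and $r$ of them has mean zero.

\subsubsection*{Signs and local functions}
The first lemma is the BCH code construction of Alon, Babai and Itai \cite{ABI}. For the behavior of random walks with such increments, compare \cite{BKR}.

\begin{lemma}\label{lem-code}
Let $m=2^\ell$ and $q=1+k\ell/2\leq m$. There are functions $c_1,\dots,c_m:\FF_2^q\to\{\pm1\}$ such that, for uniform $u\in\FF_2^q$:
\begin{enumerate}
\item the $c_i(u)$ are $(k+1)$-wise independent and uniform;
\item conditionally on any subset of the last $\ell$ bits of $u$, they are $(k-1)$-wise independent and uniform;
\item $c_1(u),\dots,c_q(u)$ determine all the $c_i(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z$ in the field with $m$ elements, regard $v(z)=(1,z,z^3,\dots,z^{k-1})$ as a vector in $\FF_2^q$, the first entry being a single bit. Use the signs $(-1)^{u\cdot v(z)}$.

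Suppose that $\sum_{z\in T}v(z)=0$ with $1\leq\#T\leq k+1$. Then $\#T$ is even, so $\#T\leq k$. Squaring shows that $\sum_{z\in T}z^i=0$ for all $0\leq i<k$. This contradicts the invertibility of the Vandermonde matrix, and (1) follows. For (2), delete the last entry of $v(z)$ and argue with $k-2$ in place of $k$. For (3), order the vectors so that the first $q$ span the same space as all of them.
\end{proof}

We call $(c_1(u),\dots,c_m(u))$ the \emph{code word} of $u$. A set is \emph{$\rho$-separated} if its points are at mutual distance at least $\rho$.

\begin{lemma}\label{lem-glue}
Let $Z\subset\R^d$ be finite and $\rho$-separated, with $\rho\leq1$. For $z\in Z$, let $\vf_z$ have a $\Lambda$-Lipschitz gradient and satisfy $|\nabla\vf_z(z)|\leq\Lambda\rho$. Then there is an $f$, supported within distance $\rho/2$ of $Z$, such that $\nabla f=\nabla\vf_z$ on each ball $B(z,\rho/4)$, and $\nabla f$ is $C\Lambda$-Lipschitz and bounded by $C\Lambda$. Here $C$ depends only on $d$.
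\end{lemma}

\begin{proof}
Take $f(x)=\sum_z\chi((x-z)/\rho)(\vf_z(x)-\vf_z(z))$, where $\chi$ is smooth, equals $1$ on $B(0,\frac14)$ and is supported in $B(0,\frac12)$. The terms have disjoint supports. On these, $|\nabla\vf_z|\leq2\Lambda\rho$ and $|\vf_z-\vf_z(z)|\leq\Lambda\rho^2$, so the product rule gives the bounds.
\end{proof}

In particular, with linear $\vf_z$ and $\Lambda=1$, we can prescribe any gradients of length at most $\rho$ at the points of $Z$.

\subsubsection*{The cost function}
Fix a smooth $g:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$, equals $1$ on $[\frac23,\infty)$ and has $g'>0$ in between. Put
\[
G(x)=g(x^{(1)}),\qquad Q=[0,1]^d,\qquad P_-=(0,\tfrac12,\dots,\tfrac12),\qquad P_+=(1,\tfrac12,\dots,\tfrac12).
\]
Given $F$, let $U$ be the open set of points of $(-3,3)^d$ near which $F$ is constant. The next construction is a variant of Whitney's \cite{Whitney}, with a staircase inserted at every scale.

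\begin{lemma}\label{lem-F}
Let $d\geq3$ and $2^{-d/2}<\lambda<\frac12$. Let $M_n$ be the largest power of $2$ not exceeding $(2^d\lambda^2)^n$, and let $N_n=2^{dn}M_n$. There are numbers $h_n\in(0,1)$ with $h_n\asymp(2^d\lambda)^{-n}$, and a function $F$ with bounded Lipschitz gradient, equal to $G$ outside a compact subset of the interior of $Q$, such that the following hold for every $n\geq0$.
\begin{enumerate}
\item There are components $U_0\ni P_-,\ U_1,\dots,U_{N_n}\ni P_+$ of $U$ and distinct $h_n$-separated points $z_{j,y}$, where $0\leq j<N_n$ and $y$ takes $M_n^{d-1}$ values, with
\[
z_{j,y}\in U_j\cap Q,\qquad z_{j,y}+h_n\mathbf e_1\in U_{j+1}\cap Q.
\]
\item $P_-$ and $P_+$ are joined in $Q$ by a path of length at most $C/h_n$ on which $|\nabla F|\leq Ch_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose homotheties $S_1,\dots,S_{2^d}$ of ratio $\lambda$, and $S_0$ of a small ratio $\mu>0$, such that the cubes $Q_i=S_iQ$ are disjoint and lie in the interior of $Q$. Choose polygonal arcs joining the pairs
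\[
(P_-,S_0P_-),\quad(S_0P_+,P_+),\quad(P_-,S_1P_-),\quad(S_iP_+,S_{i+1}P_-)\ \ (1\leq i<2^d),\quad(S_{2^d}P_+,P_+),
\]
and give them the labels $0,\ 1,\ 0,\ i2^{-d},\ 1$, respectively. Since $d\geq3$, we can arrange that, apart from their endpoints, the arcs are disjoint, lie in the interior of $Q$ and miss all the $Q_i$.

A partition of unity gives a smooth function $\Phi$ that equals
\begin{itemize}
\item $G$ near the complement of the interior of $Q$,
\item $G\circ S_0^{-1}$ near $Q_0$, and $2^{-d}(i-1+G\circ S_i^{-1})$ near $Q_i$ for $i\geq1$,
\item the label of each arc near that arc.
\end{itemize}
Indeed, these closed sets meet only at the endpoints of the arcs, and near those points the prescriptions agree.

For an integer $M\geq1$, put $g_M(s)=M^{-1}\sum_{i=0}^{M-1}g(M(3s-1)-i)$ and $s_i=\frac13+\frac{i}{3M}$. Then $g_M$ is constant near each of $s_0,\dots,s_M$ and equals $g$ outside $(\frac13,\frac23)$. Moreover, $|g_M'|\leq C$ and $|g_M''|\leq CM$. Fix a smooth $\chi$ that is supported in the interior of $Q$ and equals $1$ near $[\frac13,\frac23]^d$, and put $\Psi_M=(1-\chi)G+\chi\,g_M(x^{(1)})$. This function is constant near each \emph{slice} $\{s_i\}\times[\frac13,\frac23]^{d-1}$. It is also constant near the segment from $P_-$ to the center of slice $0$, and near the segment from the center of slice $M$ to $P_+$.

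For a word $\alpha\in\{1,\dots,2^d\}^n$, write $S_\alpha=S_{\alpha_1}\circ\dots\circ S_{\alpha_n}$. Define
\[
F=G+\sum_{n\geq0}2^{-dn}\sum_{|\alpha|=n}\big[(\Phi-G)+(\Psi_{M_n}-G)\circ S_0^{-1}\big]\circ S_\alpha^{-1}.
\]
In generation $n$, different words contribute disjointly supported terms with $C^1$ norm $O((2^d\lambda)^{-n})$. So the series converges in $C^1$. The $\Phi$-terms of generation $n$ have Hessians $O((2^d\lambda^2)^{-n})$, which is summable. The $\Psi$-terms have Hessians $O(M_n(2^d\lambda^2)^{-n})=O(1)$, and they are supported in the cubes $S_\alpha Q_0$, which are disjoint over all words of all lengths. The partial sums thus have uniformly bounded Hessians, and $\nabla F$ is bounded and Lipschitz.

Let $|\alpha|=n$. By induction, $G$ plus the generations before $n$ equals a constant plus $2^{-dn}G\circ S_\alpha^{-1}$ near $S_\alpha Q$. The generations after $n$ vanish near $S_\alpha Q_0$ and near the images of the arcs under $S_\alpha$. Hence these images lie in $U$, and near $S_\alpha Q_0$ the function $F$ is a constant plus $2^{-dn}\Psi_{M_n}\circ(S_\alpha S_0)^{-1}$.

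List the words of length $n$ lexicographically as $\alpha(0),\alpha(1),\dots$. By induction on $n$, images of arcs of generations at most $n$ join $P_-$ to $S_{\alpha(0)}S_0P_-$, each $S_{\alpha(r)}S_0P_+$ to $S_{\alpha(r+1)}S_0P_-$, and the last $S_{\alpha(r)}S_0P_+$ to $P_+$. Write $M=M_n$. For $0\leq i\leq M$, we can therefore define $U_{rM+i}$, without conflict, as the component containing the image of slice $i$ under $S_{\alpha(r)}S_0$. Put $h_n=\mu\lambda^n/(3M)$ and
\[
z_{rM+i,\,y}=S_{\alpha(r)}S_0(s_i,s_{y_2},\dots,s_{y_d})\qquad(0\leq i,y_2,\dots,y_d<M).
\]
Within one cube these points form a grid of mesh $h_n$, at distance at least $h_n$ from the boundary. This proves (1).

For (2), use the same arcs, and cross each cube $S_{\alpha(r)}Q_0$ along its central segment. The length is at most $C\sum_{i\leq n}(2^d\lambda)^i\leq C/h_n$. Every point of the path is within $h_n$ of $U$, so $|\nabla F|\leq Ch_n$ there.
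\end{proof}

\subsubsection*{Blocks of steps}
Until the proof of part 1 is complete, let $d>k$, and let $F$ be as in Lemma \ref{lem-F}. We may assume that $k/d<p<1$.

We build \eqref{eq-example} from finite \emph{blocks} of consecutive steps. If the rates in a block have sum $T$ and maximum $\bar\g$, its \emph{price} is $(T+2)\bar\g^p$. The block meets at most $T+2$ windows and contributes at most $2\bar\g$ to the variance of each. As $V\mapsto V^p$ is subadditive, $\sum V_n^p$ is at most twice the total price.

At each time the iterate has finitely many possible values, which we call \emph{positions}. A random variable is \emph{stored} if it is a function of the current iterate. We choose $\g_t$ and $f_t$ by looking at the set of all positions, so they are deterministic.

Suppose that all positions lie in $U$. To \emph{record} the next $q$ signs with parameter $\delta$, use the rate $\delta2^{-i}$ and the function $f_t(x)=x^{(r)}$ at step number $d(i-1)+r$ of the block, where $1\leq r\leq d$. In $U$, this step moves the iterate by $\omega_t\delta2^{-i}\mathbf e_r$. All partial displacements are shorter than $d\delta$. The total displacements $\phi(\omega)$ of different sign strings are distinct and $\rho$-separated, where
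\begin{equation}\label{eq-rho}
\rho=\delta\,2^{-\lceil q/d\rceil}.
\end{equation}
The price is at most $(2+d\delta)\delta^p$. If $\delta$ is small enough, independently of $q$, the iterate stays in its component of $U$, and afterwards both its starting point and the $q$ signs are stored.

\begin{lemma}[Transport]\label{lem-transport}
Let $X\subset U$ be finite, let $\beta:X\to U$ preserve components, and let $\ve>0$. There is a block of price less than $\ve$, whose signs form a code word, with the following property. For every $x\in X$ and every value of the code word, the iterate started at $x$ stays in the component of $x$ and ends within $\ve$ of $\beta(x)$, at a point that determines $x$.
\end{lemma}

\begin{proof}
After a perturbation smaller than $\ve/2$, we may assume that $\beta$ is injective and that $\beta(X)$ misses $X$. Move the points to their targets one at a time, along polygonal paths in $U$ that avoid the other points of $X\cup\beta(X)$. This gives $1$-Lipschitz curves $\pi_x:[0,D]\to U$ from $x$ to $\beta(x)$, no two of which coincide at any time. Fix a small $\delta$ such that, for every $s$, the balls $B(\pi_x(s),2d\delta)$ are disjoint and lie in $U$. We also require $d\delta<\ve/2$ and $(2+d\delta)\delta^p<\ve/2$.

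Take a code word of large length $m$, and record its first $q$ signs with parameter $\delta$. By \eqref{eq-rho}, $\rho\asymp m^{-\kappa}$ as $m\to\infty$, where $\kappa=k/(2d)<\frac12$. Give the remaining $m'=m-q$ steps the rate $\g=D/(m'\rho)$.

We keep the iterate at $\pi_x(iD/m')+\phi(\omega)$ after $i$ of these steps. These positions lie in $U$ and are $\rho$-separated. Each determines $x$ and, by Lemma \ref{lem-code}(3), the next sign $\omega_t$. So Lemma \ref{lem-glue} lets us prescribe there the gradient
\[
\nabla f_t=\frac{\omega_t}{\g}\Big(\pi_x\big((i+1)D/m'\big)-\pi_x\big(iD/m'\big)\Big),
\]
which has length at most $\rho$ and produces the required step.

We price the recording and the remaining steps separately, as we may. The price of the latter is
\[
(D/\rho+2)\g^p=O\big(m^{\kappa-p(1-\kappa)}\big).
\]
Since $p(1-\kappa)>p/2>\kappa$, it is less than $\ve/2$ for large $m$.
\end{proof}

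As in this proof, the price of a block made of several parts will mean the sum of their prices. Put $x^+=(\frac23,2,0,\dots,0)$ and $x^-=(\frac13,2,0,\dots,0)$. Near the segment between them, $F=G$.

\begin{lemma}[Fall]\label{lem-fall}
For every $\ve>0$ there are a neighborhood $W$ of $x^+$ and a block of price less than $\ve$, with $(k+1)$-wise independent uniform signs, such that the following holds for all possible values of these signs. An iterate started in $W$ stays in $(-3,3)^d$, satisfies $0.4<x^{(1)}<0.6$ at one fixed step, and ends in the component of $U$ containing $P_-$.
\end{lemma}

\begin{proof}
A \emph{nudge} at $x^\pm$ with small parameter $\delta$ begins with $k+1$ steps with independent signs, rates $\delta2^{-i}$ and $f_t(x)=x^{(2)}$. The resulting positions are critical points of $F$, are $\rho$-separated for $\rho=\delta2^{-k-1}$, and determine the signs. The last step has rate $\delta$, and its sign $\omega_t$ is the product of the previous $k+1$. By Lemma \ref{lem-glue} we can take $\nabla f_t=-\omega_t\rho\mathbf e_1$ at the positions. The nudge then lowers $x^{(1)}$ by exactly $\delta\rho$ and changes $x^{(2)}$ by less than $\delta$. Its signs are $(k+1)$-wise independent, and its price tends to $0$ with $\delta$.

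First fix a cheap nudge at $x^-$. It ends in the component of $P_-$. By continuity, the same steps do so from every point of a neighborhood $W'$ of $x^-$.

Now start at $x^+$ with a nudge whose parameter is much smaller than the size of $W'$. Continue with $f_t=0$, independent signs and a constant rate $\g$. The first coordinate follows Euler's scheme for $\dot s=-g'(s)$, whose solution decreases from just below $\frac23$ toward $\frac13$. Fix a sufficiently long time horizon, and then take $\g$ small. The iterate visits $\{0.4<x^{(1)}<0.6\}$ at a step that does not depend on the signs, and it reaches $W'$ at an arbitrarily small price. Finish with the nudge fixed at $x^-$, and take the signs of the three parts to be independent. There are finitely many sign strings, so continuity in the starting point gives $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}, part 1]
Since $dp/k>1$, the inequality
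\begin{equation}\label{eq-lambda}
4^d\lambda^2<(2^{d+1}\lambda^2)^{2dp/k}
\end{equation}
holds at $\lambda=\frac12$. Fix $\lambda\in(2^{-d/2},\frac12)$ for which it holds, and let $x_0=P_-$. We run one stage for each sufficiently large $n$. Each stage begins and ends in the component of $P_-$.

\emph{Parameters of a stage.} Write $M,N,h$ for $M_n,N_n,h_n$. Let $\ell$ be the largest integer such that $q=1+k\ell/2$ satisfies $2^q\leq NM^{d-1}=(2^nM)^d$, and let $m=2^\ell$. Then
\[
N\asymp(4^d\lambda^2)^n,\qquad m\asymp(2^{d+1}\lambda^2)^{2dn/k}.
\]
By \eqref{eq-lambda}, $Nm^{-p}$ decays geometrically in $n$. In particular, $N\leq m$ for large $n$.

Write elements of $\FF_2^q$ as $(y,j)$, where $j$ consists of the last $\log_2N\leq\ell$ bits and is read as a residue modulo $N$. There are $2^q/N\leq M^{d-1}$ values of $y$, so we may use them as second indices of the points $z_{j,y}$. Draw a \emph{delay} $\Delta$ uniformly from $\{0,\dots,N-1\}$, and draw uniform values $y_0,\dots,y_{2N-2}$ of $y$. We call these the \emph{hidden variables}. They are all independent, within and across stages.

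To store a hidden variable, write it as a string of signs. For each of these signs, generate $k+2$ signs uniformly subject to having it as their product, and record them.

\emph{The stage.} First store $\Delta$. Then perform rounds $r=0,\dots,2N-2$, and put $j_r=r-\Delta$. At the start of round $r$, the delay will be stored and the iterate will lie in $U_j$ with $j=\min\{N,\max\{0,j_r\}\}$. A round has three parts.
\begin{enumerate}[(i)]
\item Store $y_r$.
\item Use Lemma \ref{lem-transport}, with a fresh uniform seed, to bring the iterate within $\ve$ of
\[
P_--\mathbf e_1\ \text{ if }j_r<0,\qquad z_{j_r,y_r}\ \text{ if }0\leq j_r<N,\qquad P_++\mathbf e_1\ \text{ if }j_r\geq N.
\]
The target is a function of the position and lies in its component. Choose $\ve<h/8$ so small that $B(z_{j,y}+h\mathbf e_1,\ve)\subset U_{j+1}$ for all $j,y$.
\item \emph{Climb}: take $m$ steps of rate $1/m$, whose signs form the code word of $(y_r,\ j_r\bmod N)$. For step $i$, obtain $f_t$ from Lemma \ref{lem-glue} with $\rho=h$, using at the point $z_{j,y}+\frac{i-1}{m}h\mathbf e_1$ the function
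\[
c_i(y,j)\big(F(x)+hx^{(1)}\big).
\]
\end{enumerate}
Since $\nabla F(z_{j,y})=0$, Lemma \ref{lem-glue} applies in (iii) with $\Lambda$ equal to $1$ plus the Lipschitz constant of $\nabla F$.

If $0\leq j_r<N$, then by induction on $i$ we have $\omega_t\nabla f_t=\nabla F+h\mathbf e_1$ at the iterate. Each step therefore moves it by exactly $h\mathbf e_1/m$, and it ends in $U_{j_r+1}$. Otherwise the iterate lies in $U$ and outside the support of $f_t$, so it does not move. Distinct positions remain distinct, and hence $\Delta$ remains stored.

After the last round the iterate lies in $U_N$, where $F=1$. Choose a fall as in Lemma \ref{lem-fall}. Its neighborhood $W$ contains points with $x^{(1)}>\frac23$ that belong to $U_N$. Transport the iterate into $W$ and perform the fall with fresh signs. At a deterministic time, $|\nabla F(x_t)|\geq\min_{[0.4,0.6]}g'>0$. At the end of the stage, $F=0$.

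\emph{Rates and bounds.} The climbs of a stage have total price at most $6Nm^{-p}$, which is summable over the stages. Every other block can be made as cheap as we wish, and we give the $i$-th one a price below $2^{-i}$. Thus $\g_t\leq1$ and $\sum V_n^p<\infty$. Since $p<1$, also $\sum\g_t^2=\sum V_n<\infty$. The rates of each climb add up to $1$, so $\sum\g_t=\infty$. The iterates stay in $[-3,3]^d$. Each $f_t$ is zero, a coordinate function, or given by Lemma \ref{lem-glue} with bounded $\Lambda$. So the gradients are uniformly bounded and uniformly Lipschitz.

\emph{Independence.} Let $T$ be a set of between $1$ and $k+1$ times. We show that $\E\prod_{t\in T}\omega_t=0$.

Suppose first that $T$ contains a time outside the climbs. Condition on all hidden variables. The signs of the climbs are then constant. The other signs fall into independent groups, each of which is $(k+1)$-wise independent and uniform: the $k+2$ signs with a prescribed product, the code word of a transport, or the signs of a fall. So the conditional mean is zero.

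If $T$ lies in a single climb, the mean is zero by Lemma \ref{lem-code}(1), because $(y_r,\ j_r\bmod N)$ is uniform on $\FF_2^q$.

In the remaining case, $T$ is spread over at least two climbs. One of them contains between $1$ and $k/2\leq k-1$ elements of $T$. Condition on all delays. The climbs are then independent, since each has its own $y_r$. The factor from the chosen climb has conditional mean zero by Lemma \ref{lem-code}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}, part 2]
Write points of $\R^d$ as $(x,x')\in\R^3\times\R^{d'}$, where $d'=d-3$. Let $F(x,x')=F_3(x)$, with $F_3$ given by Lemma \ref{lem-F} in dimension $3$. Put $\kappa=k/(2d')$, so that $2\kappa<1-a$. The process runs in stages. Each stage uses one code word with a fresh uniform seed, so the signs are $(k+1)$-wise independent.

A stage starts at a deterministic time $t_0$, with $x=P_-$ and with finitely many possible values of $x'$. Record the first $q$ signs of a code word of length $m$ in the $d'$ coordinates of $x'$. As the rates are now prescribed, we use $f_t=\delta2^{-i}\g_t^{-1}x'^{(r)}$ for this. Since $\sup_i2^{-i}(t_0+d'i)^a<\infty$, a small $\delta$ gives $|\nabla f_t|\leq1$ for every $m$. We also take $\delta$ small compared with the distances between the initial positions, and summable over the stages, so that $x'$ stays bounded.

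After the recording, the positions are $\rho$-separated with $\rho\asymp m^{-\kappa}$, and they determine the code word. By Lemma \ref{lem-glue}, in the remaining steps we can keep $x'$ fixed and realize
\[
x_{t+1}=x_t-\g_t(\nabla F_3(x_t)-v_t)
\]
for any deterministic $v_t\in\R^3$ with $|v_t|\leq\rho$. As $m\to\infty$, the rates of these steps add up to $\asymp m^{1-a}$, which is of larger order than $\rho^{-2}$.

Choose $n$ with $h_n\asymp\rho$ such that $|\nabla F_3|\leq\rho/2$ on the path of Lemma \ref{lem-F}(2). Prolong this path from $P_+$ to $x^+$ by a fixed path of critical points. We can follow the whole path exactly, advancing by arc length $\g_t\rho/2$ per step, with shorter steps to land on $P_+$ and $x^+$. This uses a total rate of $O(\rho^{-2})$.

Next take $v_t=-\rho\mathbf e_1$ until $x^{(1)}<\frac13$. For large $m$ the rates are small by this time, so some iterate has $0.4<x^{(1)}<0.6$. Finally return to $P_-$ along a path of bounded length in $U$, and rest there with $v_t=0$. The fall and the return use a total rate of $O(\rho^{-1})$. So, for large $m$, the whole loop fits into the stage. The component $x_t$ is deterministic, and all the requirements of Definition \ref{def-example} hold.
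\end{proof}

\subsection{The proof of Proposition \ref{prop-Lip}}

\begin{proof}
We may assume that $k$ is even. Concatenate independent code words of lengths $2^\ell$, for all sufficiently large $\ell$. Call the first $1+k\ell/2$ times of each word \emph{free}. The free times have density zero. The recursion reads
\[
(t+1)x_{t+1}=tx_t+\omega_tX_t(x_t).
\]
For free $t$, let $X_t\equiv3^{-t}$. For the other $t$, we arrange that $X_t(x_t)=\omega_t$. If this has been done before time $t$, then
\[
tx_t=\#\{s<t\mid s\text{ is not free}\}+\sum_{s<t,\ s\text{ free}}3^{-s}\omega_s .
\]
So $x_t$ takes finitely many values and determines the earlier free signs. If $t$ is not free, it also determines $\omega_t$, by Lemma \ref{lem-code}(3). Hence a smooth $X_t:\R\to[-1,1]$ with $X_t(x_t)=\omega_t$ exists. The displayed formula gives $|x_t|\leq1$ and $x_t\to1$.
\end{proof}

\end{document}
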